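# A PROOF OF SION'S MINIMAX THEOREM BY BISECTION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The minimax theorem of M. Sion [10, Theorem 3.4 and its corollary] reads as follows. Let $M$ and $N$ be nonempty convex subsets of topological vector spaces, at least one of them compact. Let $f$ be a real function on $M\times N$, quasi-concave and upper semi-continuous in the first variable, quasi-convex and lower semi-continuous in the second. Then

$$\sup_{\mu\in M}\inf_{\nu\in N} f(\mu,\nu)=\inf_{\nu\in N}\sup_{\mu\in M} f(\mu,\nu).$$

Many proofs are known. Sion combined the theorem of Knaster, Kuratowski and Mazurkiewicz with that of Helly, and K. Fan [1] used his theorem on sets with convex sections. An intersection lemma of C. Berge, which rests on the separation of convex sets, can be used instead (see [8]). W.-T. Wu [11] recognized the role of connectedness in minimax theorems, and I. Joó [4] based his method of level sets on it. Elementary proofs of Sion's theorem by connectedness were given by H. Komiya [7], J. Kindler [5], and J. B. G. Frenk and G. Kassay [2]. Komiya's remains a standard one; F. Kohsaka [6] has recently carried it over to Hadamard spaces.

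The elementary proofs have to pass from a statement about two points to one about finitely many. Komiya treats two points by comparing the level sets of $f$ at two different levels, with one connectedness argument in each variable and a limit argument joining the levels. He then proceeds by induction on the number of points, replacing the compact space by a level set at each step.

In this paper we prove the full theorem without reducing the number of points. Suppose $N$ is compact and $c$ is less than the right-hand side above. Then some polytope in $M$ contains, for every $\nu$, a point $\mu$ with $f(\mu,\nu)>c$. We show that, when such a polytope is cut by a hyperplane, one of the halves has the same property. Repeated halving leads to a single point $\mu^*$ with $f(\mu^*,\nu)\ge c$ for every $\nu$. The argument uses one level $c$ and one appeal to the connectedness of a segment. The space $N$ never changes, and no separation, intersection or fixed point theorem for convex sets is needed. Unlike Komiya's proof, it does use linear coordinates in $M$.

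The initial use of compactness is Sion's, the use of a connected segment comes from the work just cited, and bisection goes back to Bolzano. The closest antecedent known to us is the work of G. H. Greco and C. D. Horvath [3]. They relate the minimax equality to the problem of reconstructing a polytope from subpolytopes by cutting with hyperplanes and pasting along facets. Lemma 3.1, in contrapositive form, is a pasting rule of this kind, and we claim no priority for that idea. Our contribution is the short direct proof obtained by combining it with bisection. We have not had the full texts of [2], [3] and [5] at hand, so our detailed comparison is with Komiya's argument.

**2. Definitions and notation.** Throughout, $M$ and $N$ are nonempty convex subsets of real topological vector spaces, which need not be Hausdorff or locally convex, and $f$ is a real function on $M\times N$.

2.1. For vectors $e_1,\dots,e_d$ in a topological vector space, the map $(t_1,\dots,t_d)\mapsto\sum t_ie_i$ is continuous on $\mathbb R^d$. In particular, the segment $[p,q]$ joining two points is connected.

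2.2. We call $f$ *quasi-concave-convex* if all the sets $\{\mu: f(\mu,\nu)\ge c\}$ and $\{\nu: f(\mu,\nu)\le c\}$ are convex. In that case, whenever $\mu\in[\mu_1,\mu_2]$ and $\nu\in[\nu_1,\nu_2]$,

$$\min_{i=1,2} f(\mu_i,\nu)\le f(\mu,\nu)\le\max_{i=1,2} f(\mu,\nu_i).$$

2.3. We call $f$ *u.s.c. in* $\mu$ if all the sets $\{\mu: f(\mu,\nu)\ge c\}$ are closed in $M$, and *l.s.c. in* $\nu$ if all the sets $\{\nu: f(\mu,\nu)\le c\}$ are closed in $N$.

2.4. The two sides of the equality in §1 are abbreviated to $\sup\inf f$ and $\inf\sup f$. They may be infinite. The inequality $\sup\inf f\le\inf\sup f$ holds for every $f$.

2.5. Given a real number $c$ and a set $K\subset M$, put

$$U(K)=\bigcup_{\mu\in K}\{\nu\in N: f(\mu,\nu)>c\}.$$

We say that $K$ *covers at level* $c$ if $U(K)=N$. Such a set $K$ is necessarily nonempty.

**3. The minimax theorem.** Lemma 3.1 supplies the halving step, and the proof of 3.2 repeats it.

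3.1. LEMMA. *Let $f$ be quasi-concave-convex and l.s.c. in $\nu$. Let $K\subset M$ be convex and let $h$ be a real affine function on $K$. If $K$ covers at level $c$, then so does at least one of the halves*

$$K_1=\{\mu\in K: h(\mu)\le0\},\qquad K_2=\{\mu\in K: h(\mu)\ge0\}.$$

*Proof.* Otherwise, choose $\nu_i\in N\setminus U(K_i)$ for $i=1,2$. The sets $U(K_1)$ and $U(K_2)$ are open and have union $N$, so $\nu_1\in U(K_2)$ and $\nu_2\in U(K_1)$. The segment $[\nu_1,\nu_2]$, being connected, therefore contains a point $\nu$ of both sets.

Choose $\mu_i\in K_i$ with $f(\mu_i,\nu)>c$ for $i=1,2$. Since $h(\mu_1)\le0\le h(\mu_2)$, the function $h$ vanishes at some $\mu\in[\mu_1,\mu_2]$. This point lies in both halves, so $f(\mu,\nu_i)\le c$ for $i=1,2$. Now 2.2 gives the contradiction

$$c<\min_i f(\mu_i,\nu)\le f(\mu,\nu)\le\max_i f(\mu,\nu_i)\le c.$$

3.2. THEOREM. *Let $N$ be compact, and let $f$ be quasi-concave-convex, u.s.c. in $\mu$ and l.s.c. in $\nu$. Then $\sup\inf f=\inf\sup f$.*

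*Proof.* Take any real $c<\inf\sup f$. The open sets $\{\nu: f(\mu,\nu)>c\}$, $\mu\in M$, cover $N$, so some finite subset of $M$ covers at level $c$. Hence so does its convex hull $P_0$. Choosing a basis for the span of $P_0$, we regard $P_0$ as a compact convex set in $\mathbb R^d$.

Taking the coordinates in rotation, cut $P_j$ at the midpoint of the range of the current coordinate, and let $P_{j+1}$ be a closed half that covers at level $c$, as provided by 3.1. Every $d$ steps reduce the range of each coordinate to at most half its length. The nested nonempty compact sets $P_j$ therefore shrink to a point $\mu^*\in P_0$.

Given $\nu\in N$, choose $\mu_j\in P_j$ with $f(\mu_j,\nu)>c$. Then $\mu_j\to\mu^*$ in $\mathbb R^d$, hence in $M$ by 2.1, and upper semi-continuity gives $f(\mu^*,\nu)\ge c$. As $\mu^*$ does not depend on $\nu$, we have $\sup\inf f\ge c$. Since $c<\inf\sup f$ was arbitrary, the theorem follows from 2.4.

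3.3. COROLLARY. (Sion). *Let at least one of $M$ and $N$ be compact, and let $f$ be quasi-concave-convex, u.s.c. in $\mu$ and l.s.c. in $\nu$. Then $\sup\inf f=\inf\sup f$.*

*Proof.* If $N$ is compact, this is 3.2. If $M$ is compact, apply 3.2 to the function $g(\nu,\mu)=-f(\mu,\nu)$ on $N\times M$. It satisfies the hypotheses of 3.2, and $\sup\inf g=-\inf\sup f$, $\inf\sup g=-\sup\inf f$.

3.4. REMARK. In 3.2, compactness of $N$ serves only to produce $P_0$, and upper semi-continuity only to pass to the limit. Sion's example [10, 3.6] shows why a hypothesis is needed at that last step. There $M=N=[0,1]$, and $f$ equals $0$ on $[0,\tfrac12)\times\{0\}$ and on $[\tfrac12,1]\times\{1\}$, and equals $1$ elsewhere. Lemma 3.1 applies. Starting from $P_0=[0,1]$ with $c=\tfrac12$, the bisection gives the intervals $[0,\tfrac12]$, $[\tfrac14,\tfrac12]$, $[\tfrac38,\tfrac12],\dots$. They shrink to $\mu^*=\tfrac12$, the one point at which $f(\cdot,1)$ fails to be upper semi-continuous, and $f(\mu^*,1)=0<c$.

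## REFERENCES

1. K. Fan, *Sur un théorème minimax*, C. R. Acad. Sci. Paris, **259** (1964), 3925–3928.
2. J. B. G. Frenk and G. Kassay, *The level set method of Joó and its use in minimax theory*, Math. Program., **105** (2006), 145–155.
3. G. H. Greco and C. D. Horvath, *Minimax equalities by reconstruction of polytopes*, J. Convex Anal., **7** (2000), 335–351.
4. I. Joó, *A simple proof for von Neumann's minimax theorem*, Acta Sci. Math. (Szeged), **42** (1980), 91–94.
5. J. Kindler, *A simple proof of Sion's minimax theorem*, Amer. Math. Monthly, **112** (2005), 356–358.
6. F. Kohsaka, *Sion's minimax theorem and the proximal point algorithm in Hadamard spaces*, arXiv:2605.00728 (2026).
7. H. Komiya, *Elementary proof for Sion's minimax theorem*, Kodai Math. J., **11** (1988), 5–7.
8. R. Laraki, J. Renault and S. Sorin, *Mathematical Foundations of Game Theory*, Springer, 2019.
9. J. von Neumann, *Zur Theorie der Gesellschaftsspiele*, Math. Ann., **100** (1928), 295–320. (The original minimax theorem, which [10] generalizes.)
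10. M. Sion, *On general minimax theorems*, Pacific J. Math., **8** (1958), 171–176.
11. W.-T. Wu, *A remark on the fundamental theorem in the theory of games*, Sci. Record (N.S.), **3** (1959), 229–233.
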